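# The Critical Timeout for Saddle Avoidance in Analytic Neural Networks with Event-triggered Synaptic Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Yi, Lu and Chen proposed an event-triggered rule for analytic neural networks, with a relative tolerance $\gamma\in(0,1)$ and an arbitrary timeout $T$, and showed convergence to an equilibrium. We determine exactly when the limit can also be guaranteed not to be a strict saddle of the energy. Consider networks of $n\geqslant3$ neurons whose self-inhibitions and synaptic Lipschitz constant are at most $K$, and let $T_*\approx\gamma/(K\sqrt n)$ solve
$$({\rm e}^{KT}-1)\sqrt{1+(n-1){\rm e}^{2KT}}=\gamma .$$
If $T\leqslant T_*$, strict saddles are avoided from almost every initial value, but the rule reduces to synchronous periodic sampling. If $T>T_*$, then for every bounded set of initial values there is a symmetric Hopfield network in the class in which all trajectories from that set converge to one hyperbolic saddle. The energy decreases strictly along these trajectories, and the capture survives small changes of the network. For any $\gamma$ and $T$, and with sufficiently many neurons, the capturing saddle can have any prescribed number of unstable eigenvalues, all arbitrarily close to the upper limit $K$.

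## I. Introduction

Recurrent neural networks are useful in optimisation because they dissipate an energy. This application needs two properties: the state should converge, and its limit should not be a saddle of the energy. We study the second property for the model
$$\dot x=-Dx-\nabla f(y)+\theta,\qquad y=g(\Lambda x).\tag{1}$$
Here $x,\theta\in\mathbb R^n$, the matrices $D=\operatorname{diag}\{d_i\}$ and $\Lambda=\operatorname{diag}\{\lambda_i\}$ have positive diagonals, $f$ is analytic, and $g(s)=1/(1+{\rm e}^{-s})$ acts componentwise. The choice $f(y)=-\frac12y^\top Wy$ with $W=W^\top$ gives the symmetric Hopfield network [1].

With continuous feedback, both properties are known. Forti and Tesi [2] proved convergence by the Łojasiewicz inequality, and the center-stable manifold theorem shows that strict saddles attract only a null set. Vidyasagar [3] established a minimum-seeking theorem for multilinear costs and steep sigmoids.

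Event-triggered control [4] saves communication by refreshing a feedback only when its error becomes large. Zheng, Yi, Lu and Chen [5] (see also [6]) applied this idea to (1). Each neuron holds its synaptic input until either the error reaches a normalized threshold with tolerance $\gamma$, or a time $T$ has passed. Under a condition relating $\gamma$ to the activation slopes, they obtain convergence for every $T>0$ and almost every initial value. They also use the network numerically to seek local minima. Their theorems do not say which equilibria can be limits.

General results on saddle avoidance do not answer this question. They cover a fixed smooth iteration [7], step sizes prescribed in advance [8], and randomly selected coordinates [9]. Muşat and Boumal [10] explain why state-dependent choices fall outside this theory, and treat a line search modified so that its step eventually becomes constant. In the other direction, non-minimizing points can attract open sets when the iteration map is singular [10, Remark 6] or the objective is nonsmooth [11]. In our setting the energy is analytic, and the velocity always differs from the true vector field by a relative error of at most $\gamma$, which may be arbitrarily small.

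We find the exact timeout up to which the conclusion of [5] can be strengthened to saddle avoidance, over all networks with $n\geqslant3$ neurons and a given gain bound (Theorem 1). Up to that timeout the error criterion never fires. Thus *the rule guarantees saddle avoidance on this class only when it is periodic sampling*. It then uses at least $\sqrt n\ln2$ times as many updates as a periodic scheme with the same guarantees (Corollary 1). In large networks, even the most unstable saddles that the gain allows can be limits (Theorem 2).

The mechanism behind Theorem 1 is phase locking. One neuron fires $m+1$ times while the others time out $m$ times. Its phase acts as an additional unstable variable, and this variable stabilizes the saddle. Stabilizing a saddle by an unstable auxiliary variable is an idea of Pyragas *et al.* [12]. Here the variable is produced by the triggering rule itself.

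Section II states the rule and reduces the construction of examples to a linear problem. Section III determines the critical timeout, Section IV gives the strongly unstable examples, and Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\partial$ denotes a Jacobian. The standard basis of $\mathbb R^n$ is $u_1,\dots,u_n$, and $\mathbf 1$ is a vector of ones.

## II. Preliminaries and problem formulation

Put $h(x)=\theta-\nabla f(g(\Lambda x))$ and $\mathcal G(x)=-Dx+h(x)$. Neuron $i$ has event times $0=t^i_0<t^i_1<\cdots$ and obeys
$$\dot x_i(t)=F_i(t):=-d_ix_i(t)+h_i\big(x(t^i_k)\big),\qquad t\in[t^i_k,t^i_{k+1}).\tag{2}$$
Its *age* is $s_i(t)=t-t^i_k$. Write $G(t)=\mathcal G(x(t))$, so that the measurement error of [5] is $e=F-G$. The rule of [5] is
$$t^i_{k+1}=\min\Big\{t^i_k+T,\ \sup\big\{\tau:|e_i|\leqslant\gamma\Psi_i\text{ on }[t^i_k,\tau)\big\}\Big\},\tag{3}$$
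where
$$\Psi_i=\sqrt\delta\,{\rm e}^{-d_is_i},\qquad \delta=\frac{\|F\|^2}{\sum_j{\rm e}^{-2d_js_j}}.$$

The energy of the network is
$$L(x)=f(y)-\theta^\top y+\sum_i\frac{d_i}{\lambda_i}\int_0^{y_i}g^{-1}(s)\,{\rm d}s .$$
It satisfies $\nabla L=-P\mathcal G$, where $P(x)=\operatorname{diag}\{\lambda_ig'(\lambda_ix_i)\}$. Let $\underline P$ and $\overline P$ be the infimum and supremum of the diagonal entries of $P$ along a trajectory. With the best choice of its free constant, the hypothesis of [5] is the *slope condition*
$$\gamma^2<\underline P/\overline P .\tag{4}$$
Rule (3) enforces $\|e\|\leqslant\gamma\|F\|$, and hence
$$\dot L=-F^\top P(F-e)\leqslant-\tfrac12\big(\underline P-\gamma^2\overline P\big)\|F\|^2 .$$
Once Zeno behavior is excluded, the bound $\|e\|\leqslant\gamma\|F\|$ is the only property of the rule used in the convergence proof of [5].

At an equilibrium we have $\nabla^2L=-P\,\partial\mathcal G$. So $\partial\mathcal G$ has real eigenvalues there, and the number of its positive eigenvalues is the number of negative eigenvalues of $\nabla^2L$. We call this number the *index*. An equilibrium is a *strict saddle* if its index is positive, and *hyperbolic* if $\partial\mathcal G$ is nonsingular.

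**Definition 1.** The *gain* of a network is $\max\{\max_id_i,\ \sup_x\|\partial h(x)\|\}$. A network *captures* a set $X$ at an equilibrium $x^*$ if every trajectory of (2), (3) that starts in $X$ satisfies (4), has the inter-event times of each neuron bounded below by a positive constant, and converges exponentially to $x^*$.

**Lemma 1** ([7, Theorem 2]). *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $C^1$ with $\det\partial\Phi\neq0$ everywhere. The points whose iterates converge to a fixed point at which $\partial\Phi$ has an eigenvalue of modulus greater than one form a null set.*

Along a trajectory, the pair $(F,G)$ solves
$$\dot F=-\tilde DF,\qquad\dot G=\tilde A(t)F,\qquad F_i:=G_i\ \text{at each event of neuron }i,\tag{5}$$
with $\tilde D=D$, $\tilde A(t)=\partial\mathcal G(x(t))$ and $F(0)=G(0)$. We also consider (5) for other positive diagonal $\tilde D$ and measurable $\tilde A$, with the entries of $\tilde D$ used in (3). Multiplying $(F,G)$ by a positive constant does not change the event times.

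**Definition 2.** A pair $(D,A)$ is a *trap* if there are $G^0\in\mathbb R^n$ and $\sigma,c,C>0$ with the following property. Whenever
$$\|\tilde D-D\|\leqslant\sigma,\qquad\sup_t\|\tilde A(t)-A\|\leqslant\sigma,\qquad\|G(0)-G^0\|\leqslant\sigma,\tag{6}$$
the solution of (5) has all inter-event times $t^i_{k+1}-t^i_k\geqslant c$ and satisfies $\|F(t)\|+\|G(t)\|\leqslant C{\rm e}^{-ct}$ for $t\geqslant0$.

**Lemma 2.** *Let $(D,A)$ be a trap, with $A$ nonsingular and $\|D\|,\|D+A\|<K$. Suppose that $A\Lambda_0^{-1}$ is symmetric for a positive diagonal $\Lambda_0$ whose ratio of smallest to largest diagonal entry exceeds $\gamma^2$. Then, for every bounded $X$, some symmetric Hopfield network with gain less than $K$ captures $X$ at a hyperbolic equilibrium. The Jacobian there can be made arbitrarily close to $A$. These properties persist under small changes of $D,\Lambda,\theta$ and the symmetric matrix $W$.*

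*Proof.* The eigenvalues of $A$ are real and nonzero. Decrease $\sigma$ so that $\sigma\|A^{-1}\|<1$ and every matrix within $\sigma$ of $A$ has as many eigenvalues in each open half-plane as $A$. For $\lambda,\varrho>0$ set
$$\Lambda=\lambda\Lambda_0,\qquad W=4(D+A)\Lambda^{-1},\qquad\theta=\varrho G^0-\tfrac12W\mathbf 1 .$$
Then $W$ is symmetric, $\mathcal G(0)=\varrho G^0$, and
$$\partial h(x)=(D+A)\operatorname{diag}\{4g'(\lambda_ix_i)\}.$$
Since $0<4g'\leqslant1$, the gain is less than $K$, and $\|\mathcal G(x)-\varrho G^0\|\leqslant2K\|x\|$ for every $\lambda$.

Let $r_X=\sup_X\|x\|$ and choose $\varrho>2Kr_X/\sigma$. Let $\mathcal B$ be a closed ball about the origin of radius greater than $r_X+\varrho C/c$. Choose $\lambda$ so small that $\|\partial\mathcal G-A\|<\sigma$ on $\mathcal B$, and that (4) holds with the infimum and supremum taken over $\mathcal B$.

Let $x(0)\in X$. As long as the trajectory exists and stays in $\mathcal B$, the pair $(F,G)/\varrho$ solves (5) under (6); we extend $\tilde A$ by $A$ afterwards. Hence the events do not accumulate, and the length of the trajectory is at most $\varrho C/c$. So it never leaves $\mathcal B$, and it converges exponentially to a zero of $\mathcal G$. This zero is unique in $\mathcal B$, because $\|\partial\mathcal G-A\|\,\|A^{-1}\|<1$ there.

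The gain equals $\max\{\|D\|,\|W\Lambda\|/4\}$, and the other requirements are strict inequalities on compact sets. All of them persist under small changes of the parameters. ∎

## III. The critical timeout and saddle avoidance

### A. Main result

Let $T_*=T_*(n,K,\gamma)$ be the unique positive solution of
$$({\rm e}^{KT}-1)\sqrt{1+(n-1){\rm e}^{2KT}}=\gamma .\tag{7}$$
The left side lies between $KT\sqrt n$ and $KT\sqrt n\,{\rm e}^{2KT}$, so
$$\frac{\gamma}{K\sqrt n}\,{\rm e}^{-2\gamma/\sqrt n}\leqslant T_*<\frac{\gamma}{K\sqrt n}.\tag{8}$$

**Theorem 1.** *Let $n\geqslant3$, $K>0$ and $0<\gamma<1$.*

*(a) Let $T\leqslant T_*$. In every analytic network with $n$ neurons and gain at most $K$, rule (3) gives $t^i_k=kT$ for all $i,k$ and all initial values. The initial values whose trajectories converge to a strict saddle form a null set.*

*(b) Let $T>T_*$, and let $X\subset\mathbb R^n$ be bounded. There is a nonempty open set of symmetric Hopfield networks with $n$ neurons and gain less than $K$, each of which captures $X$ at a hyperbolic saddle of index one.*

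**Remark 1.** Draw $x(0)$ from any density of bounded support. The worst-case probability of converging to a strict saddle is $0$ for $T\leqslant T_*$ and $1$ for $T>T_*$. The captured trajectories satisfy the hypotheses of the convergence theorem of [5].

**Remark 2.** The networks in (b) depend on $\gamma$, $T$ and $X$. They have self-connections and unequal self-inhibitions, and they operate in the nearly linear range of the sigmoid. The theorem concerns guarantees over the whole class, and does not assert that the particular networks simulated in [5] are captured.

We prove the theorem in four propositions.

### B. Exclusion of saddles for short timeouts

**Proposition 1.** *Let the gain be at most $K$, and let ${\rm e}^{KT}-1\leqslant\gamma$. Under the schedule $t^i_k=kT$ we have $\|e\|\leqslant\gamma\|F\|$, and strict saddles attract only a null set. If $T\leqslant T_*$, rule (3) produces this schedule.*

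*Proof.* Suppose that all neurons are updated at time $0$ and none in $(0,s]$. Then $F_j(s)=F_j(0){\rm e}^{-d_js}$, and
$$x_j(s)-x_j(0)=F_j(s)\,\frac{{\rm e}^{d_js}-1}{d_j}.$$
The last fraction increases with $d_j$. Therefore
$$\|e(s)\|\leqslant K\|x(s)-x(0)\|\leqslant({\rm e}^{Ks}-1)\|F(s)\|.$$
On the other hand,
$$\Psi_i(s)=\frac{\|F(s)\|}{\sqrt{1+\sum_{j\neq i}{\rm e}^{2(d_i-d_j)s}}}\geqslant\frac{\|F(s)\|}{\sqrt{1+(n-1){\rm e}^{2Ks}}}.$$
By (7), $|e_i(s)|\leqslant\gamma\Psi_i(s)$ for $s\leqslant T_*$. Induction over the periods gives the first and last assertions.

The period map is $\Phi(x)=x+D^{-1}(I-{\rm e}^{-DT})\mathcal G(x)$, with
$$\partial\Phi={\rm e}^{-DT}\big[I+D^{-1}({\rm e}^{DT}-I)\,\partial h\big].$$
The second term in the bracket has norm at most ${\rm e}^{KT}-1<1$, so $\partial\Phi$ is nonsingular. At an equilibrium, $I-\partial\Phi$ is a positive diagonal matrix times $\nabla^2L$. At a strict saddle, Sylvester's law of inertia therefore gives $\partial\Phi$ an eigenvalue greater than one. Lemma 1 applies. ∎

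### C. Construction for long timeouts

Fix $T>T_*$. Choose $d<K$ and an integer $m\geqslant2$ such that
$$p=\frac{mT}{m+1}\qquad\text{satisfies}\qquad dp>KT_* .$$
Neuron 1 will have self-inhibition $d$ and will fire about once every $p$ time units. The other neurons will have negligible self-inhibition and will only time out.

To find the reference motion, define
$$H(s,b)=1-{\rm e}^{-ds}-\gamma\,{\rm e}^{-ds}\sqrt{\frac{{\rm e}^{-2ds}+b^2}{{\rm e}^{-2ds}+n-1}} .$$
The last term, without its minus sign, increases with ${\rm e}^{-ds}$ and with $b$. Thus $H_s>0>H_b$ for $b>0$. By (7), the inequality $dp>KT_*$ is equivalent to $H(p,0)>0$. This is the only use of $T>T_*$. Hence there is $b>0$ with $H(p,b)=0$, and we put
$$\beta=-\frac{H_b(p,b)}{p\,H_s(p,b)}>0 .$$

Let $u_\pm=(u_2\pm u_3)/\sqrt2$ and $v=u_1+bu_+$. If $G\equiv v$ and the self-inhibitions are $d,0,\dots,0$, then $F={\rm e}^{-ds_1}u_1+bu_+$ and $|e_1|-\gamma\Psi_1=H(s_1,b)$. So neuron 1 fires with period $p$, and the mean velocity is
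$$\bar v=Mv,\qquad M=\operatorname{diag}\{\chi,1,\dots,1\},\qquad\chi=\frac{1-{\rm e}^{-dp}}{dp}.$$
The deviation of $x_1$ from uniform motion is
$$\psi(s)=\frac{1-{\rm e}^{-ds}}d-\chi s .$$
This function is strictly concave and vanishes at $0$ and $p$. Define
$$c_0=-\psi'(p),\qquad\rho_0=\frac1m\sum_{l=1}^m\psi\Big(\frac{lp}m\Big),\qquad\rho_1=-\frac1m\sum_{l=1}^m\psi'\Big(\frac{lp}m\Big).$$
Since $\psi'$ is strictly decreasing with mean zero on $[0,p]$, and $m\geqslant2$,
$$0<\rho_1<c_0 .\tag{9}$$

We next define the coupling. Put $\zeta=\chi/b$ and $\ell=u_1-\zeta u_+$. Fix $\eta>0$ with
$$\gamma^2<\frac{1-\zeta\eta}{1+\zeta\eta}.\tag{10}$$
Let $R$ be the $(n-1)\times n$ matrix with rows $\ell^\top,\ (u_-+\eta\ell)^\top,\ u_4^\top,\dots,u_n^\top$. Its kernel is $\mathbb R\bar v$. For $0\leqslant\mu<\eta^2/2$, put $q=\zeta(\eta^2-2\mu)/\eta$ and
$$\Sigma=\operatorname{diag}\{\mu,-1,\dots,-1\},\qquad Q=\operatorname{diag}\{1,1+q,1-q,1,\dots,1\},$$
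$$A_0=QR^\top\Sigma R,\qquad a=A_0u_1,\qquad\Gamma=RMQR^\top .$$
The matrix $\Gamma$ is positive definite. From $Qu_\pm=u_\pm+qu_\mp$ and $a=Q[(\mu-\eta^2)\ell-\eta u_-]$ we obtain
$$A_0\bar v=0,\qquad u_+^\top a=\zeta\mu,\qquad RMA_0=\Gamma\Sigma R .\tag{11}$$

Finally, let $\Pi=I-u_1u_1^\top$ and
$$w=R(\rho_1\Pi a-c_0Ma),\qquad\kappa=\frac{\beta\zeta\mu(c_0-\rho_1)}{m+1}.$$
Let $B$ be the matrix of the following linear system for $(z,\varphi)\in\mathbb R^{n-1}\times\mathbb R$:
$$\dot\varphi=-\frac\beta\zeta z_1+\kappa\varphi,\qquad\dot z=\Gamma\Sigma z+w\dot\varphi .\tag{12}$$
This system will describe the deviations of the mean velocity and of the phase of neuron 1. For $\mu>0$, both $\Gamma\Sigma$ and $\kappa$ are unstable. Their combination is stable.

**Proposition 2.** *For all sufficiently small $\mu>0$, the matrix $B$ is Hurwitz. It has a real eigenvalue $-\alpha<0$ with an eigenvector $V$ whose last component is $1$.*

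*Proof.* First let $\mu=0$, and write $\nu=1-\zeta^2\eta^2>0$. Then $Q(u_-+\eta\ell)=\eta u_1+\nu u_-$ and $a=-\eta(\eta u_1+\nu u_-)$. Hence
$$\Gamma_{12}=\chi\eta,\quad\Gamma_{22}=\nu+\chi\eta^2,\quad w_1=c_0\chi\eta^2,\quad w_2=c_0\chi\eta^3+(c_0-\rho_1)\eta\nu,$$
and the remaining components of $w$ vanish. The last column of $B$ is zero. Its $z$-block is the direct sum of $-I_{n-3}$ and
$$\begin{bmatrix}-\beta w_1/\zeta&-\Gamma_{12}\\-\beta w_2/\zeta&-\Gamma_{22}\end{bmatrix}.$$
This matrix has negative trace. By (9), its determinant is
$$\frac\beta\zeta(w_1\Gamma_{22}-w_2\Gamma_{12})=\frac\beta\zeta\rho_1\chi\eta^2\nu>0 .$$
Thus $B$ has $n-1$ stable eigenvalues and a simple zero eigenvalue with eigenvector $(0,\dots,0,1)^\top$.

For small $\mu>0$, the stable eigenvalues remain stable, and their product has sign $(-1)^{n-1}$. The simple eigenvalue remains real, and its eigenvector varies continuously. Row operations in (12) give $\det B=\kappa\det\Gamma\det\Sigma$, which has sign $(-1)^{n-2}$ by (9). The remaining eigenvalue is therefore negative. ∎

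Fix such a $\mu$. For small $\varepsilon>0$, set
$$\phi_*=\varepsilon^{2/3},\qquad\omega=\frac{\zeta^2\mu\,[\rho_0-(c_0-\rho_1)\phi_*]}{\chi(m+1)},\qquad E=I+\varepsilon\omega u_1u_1^\top,$$
$$A=\varepsilon A_0E-\varepsilon^3I,\qquad D=\operatorname{diag}\{d,\varepsilon^3,\dots,\varepsilon^3\},\qquad\sigma=\varepsilon^4 .\tag{13}$$

### D. Phase locking

Consider a solution of (5) with $\|\tilde D-D\|\leqslant\sigma$ and $\|\tilde A(t)-A\|\leqslant\sigma$. In this subsection, constants may depend on everything fixed before $\varepsilon$. They do not depend on $\varepsilon$, on the perturbations, or on the stage $j$.

We say that the solution is *locked at stage $j$* if the following hold.

1. Neuron 1 has an event at $t_0=jmT+\phi$, where $0\leqslant\phi\leqslant2\phi_*$. Up to that time, the other neurons have had events exactly at the multiples of $T$.
2. We have $G(t_0)=\varrho(v+\varepsilon\xi)$ with $\varrho>0$ and $\xi_1=0$, and the vector
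$$z=R(Y+\omega\chi u_1),\qquad\text{where }Y=\xi+(\rho_0+\rho_1\phi)\Pi a,$$
satisfies $\|z\|\leqslant1$.
3. We have $\|G(jmT)-G(t_0)-\varrho\varepsilon c_0\phi\,a\|\leqslant\varrho\varepsilon^2$.

The *state* at this stage is $Z=(z,\phi-\phi_*)$. Since $R$ maps $\{\xi:\xi_1=0\}$ bijectively onto $\mathbb R^{n-1}$, condition 2 implies $\xi=O(1)$.

**Proposition 3.** *There is a constant $C_0$ such that the following holds for all small $\varepsilon$. Let the solution be locked at stage $j$, and write*
$$\hat Z=(I+\varepsilon mTB)Z=(\hat z,\hat\phi-\phi_*).$$
*If $\|\hat z\|\leqslant\frac12$ and $C_0\varepsilon^2<\hat\phi\leqslant\frac32\phi_*$, then the solution is locked at stage $j+1$, with a state $Z^+$ satisfying $\|Z^+-\hat Z\|\leqslant C_0\varepsilon^2$. Between these stages, the inter-event times of neuron 1 are $p+O(\varepsilon)$, and*
$$G/\varrho=v+O(\varepsilon),\qquad F/\varrho={\rm e}^{-ds_1}u_1+bu_++O(\varepsilon).\tag{14}$$

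*Proof.* By scaling and a time shift, take $\varrho=1$ and $j=0$. Let $t_0=\phi<t_1<\cdots$ be the events of neuron 1.

*Step 1: order of the events.* Each $F_i$ is a decayed copy of an earlier value of $G_i$, and $\tilde A=O(\varepsilon)$. Gronwall's inequality therefore gives (14) on $[t_0,(m+1)T]$. For $i\geqslant2$, the error $e_i$ is $O(\varepsilon)$, while $\Psi_i$ is bounded below. So these neurons only time out.

For neuron 1 we have $|e_1|-\gamma\Psi_1=H(s_1,b)+O(\varepsilon)$. Since $H_s>0$ and $p<T$, it follows that $t_{k+1}-t_k=p+O(\varepsilon)$. Comparing $t_k=kp+\phi+O(\varepsilon)$ with $lT=lp+lp/m$, we find
$$t_l<lT<t_{l+1}\quad(1\leqslant l\leqslant m-1),\qquad t_m<mT .$$
The order of $mT$ and $t_{m+1}$ is settled in Step 3.

*Step 2: the sampled values.* By (14), $F=\bar v+\psi'(s_1)u_1+O(\varepsilon)$. Hence (11) gives
$$\dot G=\varepsilon\psi'(s_1)\,a+O(\varepsilon^2).\tag{15}$$
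Since $\psi(t_{k+1}-t_k)=O(\varepsilon)$, integration yields
$$G(t)=v+\varepsilon\big(\xi+\psi(s_1(t))\,a\big)+O(\varepsilon^2),\qquad t_0\leqslant t\leqslant t_{m+1}.\tag{16}$$
Define $\psi_l=\psi(lp/m)-\psi'(lp/m)\phi$ for $1\leqslant l\leqslant m$, and $\psi_0=\psi_m=c_0\phi$. Then
$$G(lT)=v+\varepsilon(\xi+\psi_la)+O(\varepsilon^2).\tag{17}$$
For $l=0$ this is condition 3. For $1\leqslant l\leqslant m-1$ it follows from (16), because $s_1(lT)=lp/m-\phi+O(\varepsilon)$ and $\phi^2=O(\varepsilon)$. In the same way it holds for $l=m$, provided that $t_{m+1}\geqslant mT$. Note also that $\frac1m\sum_{l=0}^{m-1}\psi_l=\rho_0+\rho_1\phi$.

*Step 3: the new phase.* Put $b_l=u_+^\top\xi+\zeta\mu\psi_l$. By (11) and (17), while the samples taken at $lT$ are held,
$$\|\Pi F\|=b+\varepsilon b_l+O(\varepsilon^2).$$
When $s_1=p+O(\varepsilon)$, (16) gives $G_1=1+O(\varepsilon^2)$ and $F_1={\rm e}^{-ds_1}+O(\varepsilon^2)$. At such times,
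$$|e_1|-\gamma\Psi_1=H_s(p,b)\,(s_1-p-\varepsilon p\beta b_l)+O(\varepsilon^2).\tag{18}$$
By Step 1, it follows for $0\leqslant k\leqslant m-1$ that
$$t_{k+1}-t_k=p+\varepsilon p\beta b_k+O(\varepsilon^2).\tag{19}$$
Using $z_1=\omega\chi-\zeta u_+^\top Y$ and the definition of $\omega$, we compute
$$\frac{\beta}{m+1}\sum_{k=0}^mb_k=\beta\Big[u_+^\top Y+\zeta\mu\frac{(c_0-\rho_1)\phi-\rho_0}{m+1}\Big]=-\frac\beta\zeta z_1+\kappa(\phi-\phi_*).$$
Since $(m+1)p=mT$, this shows that
$$t_m+p+\varepsilon p\beta b_m=mT+\hat\phi+O(\varepsilon^2).$$

The event $t_{m+1}$ is governed by (18) with $l=m-1$ or $l=m$. We have $b_{m-1}>b_m$, because $\psi_{m-1}\to\psi(p-p/m)>0$ and $\psi_m\to0$ as $\varepsilon\to0$. In either case, then, $t_{m+1}\geqslant mT+\hat\phi-O(\varepsilon^2)$. The implied constant does not depend on $C_0$, so $t_{m+1}>mT$ when $C_0$ is large. Consequently (19) also holds for $k=m$, and
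$$\phi^+:=t_{m+1}-mT=\hat\phi+O(\varepsilon^2).\tag{20}$$

*Step 4: the new velocity.* Put $\Delta=\phi^+-\phi=O(\varepsilon)$. For the first neuron,
$$\int_{t_0}^{t_{m+1}}F_1\,{\rm d}t=\sum_{k=0}^m\frac{1-{\rm e}^{-d(t_{k+1}-t_k)}}d+O(\varepsilon^2)=(mT+\Delta)\chi-c_0\Delta+O(\varepsilon^2).$$
The other neurons hold sample $0$ for time $T-\phi$, samples $1,\dots,m-1$ for time $T$ each, and sample $m$ for time $\phi^+$. Since $\psi_0=\psi_m$, (17) gives
$$\int_{t_0}^{t_{m+1}}F\,{\rm d}t=(mT+\Delta)\bar v-c_0\Delta u_1+\varepsilon mTY+O(\varepsilon^2).$$
Now $\tilde A=\varepsilon A_0E+O(\varepsilon^3)$ and $A_0E\bar v=\varepsilon\omega\chi a$. Therefore $G(t_{m+1})-G(t_0)=\varepsilon\Xi$, where
$$\Xi=\varepsilon mTA_0(Y+\omega\chi u_1)-c_0\Delta a+O(\varepsilon^2)=O(\varepsilon).$$
The new scale is $\varrho^+=1+\varepsilon\Xi_1$, and $\xi^+=\xi+\Xi-\Xi_1v+O(\varepsilon^2)$. The matrix $M$ fixes $\xi$ and $\xi^+$, and $RMv=0$. Hence $R(\xi^+-\xi)=RM\Xi+O(\varepsilon^2)$. By (11) and the definition of $w$,
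$$z^+=z+\varepsilon mT\,\Gamma\Sigma z+w\Delta+O(\varepsilon^2).$$
Together with (20), this gives $Z^+=\hat Z+O(\varepsilon^2)$. In particular, conditions 1 and 2 hold at the next stage.

Finally, on $[mT,t_{m+1})$ we have $s_1=p+O(\phi_*)$, so (15) gives $\dot G=-\varepsilon c_0a+O(\varepsilon^{5/3})$. This interval has length $\phi^+=O(\varepsilon^{2/3})$. The left side of condition 3 is thus $O(\varepsilon^{7/3})$, and that condition holds for small $\varepsilon$. ∎

**Proposition 4.** *For all small $\varepsilon$, the pair $(D,A)$ in (13) is a trap.*

*Proof.* At time $0$ all neurons are updated, so $\phi=0$ and condition 3 is trivial. Choose $G^0=v+\varepsilon\xi^0$ so that the corresponding state is $-\phi_*V$. Under (6), the solution is then locked at stage $0$, with $Z_0=-\phi_*V+O(\varepsilon^3)$.

Since $B$ is Hurwitz, there are constants $c,C>0$ with $\|(I+\varepsilon mTB)^j\|\leqslant C(1-c\varepsilon)^j$. Suppose that Proposition 3 has been applied at stages $0,\dots,j-1$, and put $r_j=\min\{(j+1)\varepsilon,1\}$. Summing the errors gives
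$$\hat Z_j=-(1-\varepsilon mT\alpha)^{j+1}\phi_*V+O(\varepsilon r_j).$$
Hence $\hat z_j=O(\phi_*)$ and $\hat\phi_j\leqslant\phi_*+O(\varepsilon)$. Also $1-(1-\varepsilon mT\alpha)^{j+1}\geqslant c'r_j$ for a constant $c'>0$, so
$$\hat\phi_j\geqslant\big(c'\varepsilon^{2/3}-O(\varepsilon)\big)r_j\geqslant\tfrac12c'\varepsilon^{5/3}>C_0\varepsilon^2 .$$
Proposition 3 therefore applies at stage $j$. By induction the solution is locked at every stage, and all inter-event times exceed $p/2$.

To prove decay, let $U=\bar v^\top Q^{-1}G$. Since $\bar v^\top Q^{-1}A_0=0$,
$$\dot U=-\varepsilon^3\,\bar v^\top Q^{-1}F+O(\varepsilon^4\|F\|).$$
By (14), each of $U$, $\bar v^\top Q^{-1}F$, $\|F\|$ and $\|G\|$ lies between two positive constant multiples of the current scale $\varrho$. So $\dot U\leqslant-c''\varepsilon^3U$ for some $c''>0$, and $F$ and $G$ decay exponentially. ∎

*Proof of Theorem 1.* Part (a) follows from Proposition 1, since (7) implies ${\rm e}^{KT_*}-1\leqslant\gamma$.

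For (b), take the trap (13) and $\Lambda_0=EQ^{-1}$. The matrix
$$A\Lambda_0^{-1}=\varepsilon QR^\top\Sigma RQ-\varepsilon^3QE^{-1}$$
is symmetric. By Sylvester's law of inertia, $A_0E$ has one positive eigenvalue, one zero eigenvalue and $n-2$ negative ones. As $\varepsilon\to0$, the positive one tends to the positive eigenvalue of $A_0$. For small $\varepsilon$, therefore, $A$ has one positive and $n-1$ negative eigenvalues.

Moreover, $\|D\|=d<K$ and $\|D+A\|=d+O(\varepsilon)<K$. The condition on $\Lambda_0$ follows from (10) and $0<q<\zeta\eta$. Lemma 2 completes the proof. ∎

The theorem gives a lower bound on communication.

**Corollary 1.** *Let $n\geqslant3$. Suppose that rule (3), with parameters $\gamma\in(0,1)$ and $T$, avoids strict saddles from almost every initial value in every symmetric Hopfield network with $n$ neurons and gain at most $K$. Then, in every such network, every neuron is updated at a rate greater than $K\sqrt n/\gamma$. Synchronous sampling at rate $K/\ln(1+\gamma)$ also avoids strict saddles and maintains $\|e\|\leqslant\gamma\|F\|$. Its rate is smaller by a factor of at least $\sqrt n\ln2$.*

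*Proof.* Theorem 1 forces $T\leqslant T_*$. Apply (8), Proposition 1 and the inequality $\ln(1+\gamma)\geqslant\gamma\ln2$. ∎

## IV. Examples with strongly unstable limits

The saddle of Section III is weakly unstable. One might therefore hope that the rule still avoids saddles with a large unstable eigenvalue. No such guarantee can be independent of the number of neurons.

**Theorem 2.** *Let $0<\gamma<1$, $T>0$, $0<\mu_0<K$, and let $k\geqslant1$ be an integer. There is an $n$ with the following property. Every bounded $X\subset\mathbb R^n$ is captured, by some symmetric Hopfield network with gain less than $K$, at a hyperbolic saddle of index $k$ whose unstable eigenvalues all exceed $\mu_0$.*

**Remark 3.** The range of $\mu_0$ is optimal. If the gain is at most $K$, every real eigenvalue of $-D+\partial h$ is less than $K$.

We first stabilize one unstable neuron by a periodic input, and then generate that input by other neurons. The auxiliary symbols of Section III are now free for reuse. Given $d,\mu>0$, consider on $[0,T]$ the scalar system
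$$\dot F=-\tilde dF,\qquad G(t)=G(0)+\mu\int_0^tF\,{\rm d}t'+\tilde b(t),\tag{21}$$
where $\tilde b$ is continuous and $\tilde b(0)=0$. The reset $F:=G$ occurs as in (3), with threshold $\tilde\tau(t){\rm e}^{-\tilde ds}$ at age $s$.

**Proposition 5.** *There are a closed ball $\mathcal U\subset\mathbb R^2$, for some norm, centered at a point $(F_0,F_0)$, a compact set $\mathcal U'\subset\operatorname{int}\mathcal U$, a continuous function $b$ with $b(0)=b(T)=0$, and $\varsigma>0$ with the following property. Suppose that $(F,G)(0)\in\mathcal U$, and that the initial age, $|\tilde d-d|$, $\sup|\tilde b-b|$ and $\sup|\tilde\tau-1|$ are at most $\varsigma$. Then $(F,G)(T)\in\mathcal U'$, the age at time $T$ is at most $\varsigma$, and the inter-event times are at least $T/7$.*

*Proof.* Put
$$p=\frac T2,\quad t_1=\frac{2p}3,\quad r={\rm e}^{-dp},\quad\tau_1={\rm e}^{-dt_1},\quad\tau_2={\rm e}^{-d(p-t_1)},\quad F_0=-\frac{r+\tau_2}{1+r}.$$
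Note that $\tau_1<\tau_2$. Given $\kappa>0$, choose a smooth function $\Theta$ on $[0,p]$ with
$$\Theta(0)=0,\qquad\Theta(t_1)=\Theta(p)=1,\qquad\Theta'(t_1)=\frac1{\kappa\tau_1},$$
such that $0\leqslant\Theta<1$ on $[0,t_1)$ and $1\leqslant\Theta\leqslant\frac32$ on $[t_1,p]$. Define
$$\bar F(t)=(F_0+1_{\{t\geqslant t_1\}}){\rm e}^{-dt},\qquad\bar G(t)=(F_0+\Theta(t)){\rm e}^{-dt},$$
$$b_0(t)=\bar G(t)-F_0-\mu\int_0^t\bar F\,{\rm d}t' .$$
With $\tilde d=d$, $\tilde\tau=1$, $\tilde b=b_0$ and initial age zero, the pair $(\bar F,\bar G)$ solves (21) on $[0,p]$. It has a single event, at $t_1$.

For initial data $(F,G)$ near $(F_0,F_0)$, there is again a single event. Its time $t=t(F,G)$ solves
$$G+\mu F\,\frac{1-{\rm e}^{-dt}}d+b_0(t)-(F+1){\rm e}^{-dt}=0 .$$
At the reference solution, the $t$-derivative of the left side is $1/\kappa$. So $t(F,G)$ is smooth.

At time $p$, apply an ideal kick that adds $\tau_2$ to $G$ and adds the current threshold ${\rm e}^{-d(p-t)}$ to $F$. The resulting state is
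$$\mathcal P(F,G)=\Big(rF+r+{\rm e}^{-d(p-t)},\ \ G+\frac\mu d\big[(1-r)F+{\rm e}^{-dt}-r\big]+b_0(p)+\tau_2\Big).$$
By the choice of $F_0$, the map $-\mathcal P$ fixes $(F_0,F_0)$. At that point,
$$\partial\mathcal P=\begin{bmatrix}r&0\\ \mu(1-r)/d&1\end{bmatrix}-\kappa\begin{bmatrix}d\tau_2\\-\mu\tau_1\end{bmatrix}\begin{bmatrix}\dfrac{\mu(1-\tau_1)}d-\tau_1&\ 1\end{bmatrix}.$$
The first matrix has eigenvalues $r$ and $1$. The eigenvalue $1$ has left eigenvector $(\mu/d,1)$ and right eigenvector $(0,1)^\top$, so it moves to
$$1-\kappa\mu(\tau_2-\tau_1)+O(\kappa^2).$$
Fix $\kappa$ so small that $\partial\mathcal P$ has spectral radius less than one. In a suitable norm, $-\mathcal P$ then maps every sufficiently small ball $\mathcal U$ about $(F_0,F_0)$ into a smaller concentric ball. Take $\mathcal U$ so small that, just before the kick, $|G-F|<\tau_2/8$ and the threshold is within $\tau_2/8$ of $\tau_2$.

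We now realize the kick by the input. On $[0,p]$, let $b$ be $b_0$ plus a continuous pulse. The pulse vanishes on $[0,p-\varsigma]$, increases to $\frac32\tau_2$, and then decreases to $\tau_2$ at time $p$.

Let $\varsigma\to0$, allowing perturbations of size up to $2\varsigma$. The first threshold crossing is transversal, uniformly on $\mathcal U$, so its time and jump change by $o(1)$. The pulse raises $G-F$ above the threshold, and so causes an event in $[p-\varsigma,p]$. Since $G$ is continuous, the jump of $F$ at that event is ${\rm e}^{-d(p-t)}+o(1)$. From then until time $p$ we have $|G-F|\leqslant\frac34\tau_2+o(1)$, while the threshold is $1+o(1)$. No further event occurs, and the state at time $p$ is $\mathcal P(F,G)+o(1)$, uniformly on $\mathcal U$.

Extend the input by $b(p+t)=b(p)-b(t)$, so that $b(T)=0$. Apply the same argument to $-(F,G)$ on $[p,T]$. The state at time $T$ is then $(-\mathcal P)^2(F,G)+o(1)$, and the inter-event times tend to $T/3$ and $T/6$. Any sufficiently small $\varsigma$ has the stated property. ∎

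*Proof of Theorem 2.* Fix $\mu\in(\mu_0,K)$, and then $d>0$ with $\mu+3d<K$ and $dT<\gamma/30$. Apply Proposition 5.

*Step 1: the input.* The functions $(1-{\rm e}^{-d't})/d'$ with $0<d'\leqslant d$ span a dense subspace of the continuous functions on $[0,T]$ that vanish at $0$. Indeed, by analyticity in $d'$, a measure that annihilates them annihilates $t,t^2,\dots$. Hence there are $d^{(l)}\in(0,d]$ and real $w^{(l)}$, $1\leqslant l\leqslant q$, such that
$$\hat b(t)=\frac1\gamma\sum_{l=1}^qw^{(l)}\,\frac{1-{\rm e}^{-d^{(l)}t}}{d^{(l)}}\qquad\text{satisfies}\qquad\sup|\hat b-b|\leqslant\frac\varsigma3,\quad\hat b(T)=0 .$$
The last equality is obtained by a small correction of one coefficient. Choose $0<\iota\leqslant\min\{\frac14,\frac\varsigma3\}$ with $\iota T\gamma^{-1}\sum_l|w^{(l)}|\leqslant\varsigma/3$.

*Step 2: the network.* Take $k$ *core* neurons with self-inhibition $d$, and $q$ groups of $N$ *auxiliary* neurons. An auxiliary neuron $j$ in group $l$ has $d_j=d^{(l)}$ and $w_j=w^{(l)}$. Below, $j$ ranges over the auxiliary neurons. Put
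$$\chi_j=\frac{1-{\rm e}^{-d_jT}}{d_jT}\in\Big[\frac12,1\Big],\qquad M=\operatorname{diag}\{\chi_j\},\qquad S=M^{-1}-\frac{\mathbf 1\mathbf 1^\top}{\sum_j\chi_j},$$
$$A=\begin{bmatrix}\mu I_k&\mathbf 1w^\top/N\\ w\mathbf 1^\top/N&-dS\end{bmatrix}-\frac1NI,\qquad\sigma=\frac1{N^2}.$$
We have $SM\mathbf 1=0$, and by interlacing the other eigenvalues of $S$ lie in $[1,2]$. Since $\hat b(T)=0$, we have $\sum_jw_j\chi_j=0$. So $(0,M\mathbf 1)$ is an eigenvector of the symmetric matrix $A$, with eigenvalue $-1/N$.

The off-diagonal blocks have norm $O(N^{-1/2})$. For large $N$, therefore, $A$ has $k$ eigenvalues greater than $\mu_0$, all its other eigenvalues are negative, and $\|D\|,\|D+A\|<K$. By Lemma 2 with $\Lambda_0=I$, it remains to show that $(D,A)$ is a trap.

*Step 3: invariance.* Let $U=\sum_j\chi_jG_j/\sum_j\chi_j$. We claim that, for large $N$, the following conditions pass from one multiple of $T$ to the next.

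- $U>0$, every auxiliary neuron has just been updated, and $|G_j/U-1|\leqslant\iota$.
- Every core neuron $i$ has age at most $\varsigma$, and $(F_i,G_i)/(\gamma U)\in\mathcal U$.

Under (6), they hold at time $0$ if $G^0$ has core entries $F_0$ and auxiliary entries $1/\gamma$.

Shift time and rescale so that the period is $[0,T]$ and $U(0)=1/\gamma$. The absolute row sums of $\tilde A$ are bounded independently of $N$. By Gronwall's inequality, so are all components of $F$ and $G$ on this period. Terms $o(1)$ below are uniform as $N\to\infty$.

Until an auxiliary neuron fires, $F_j(t)=G_j(0){\rm e}^{-\tilde d_jt}$. The core contributes only $O(1)$ to the numerator and denominator of $\delta$. Hence
$$|\gamma\sqrt\delta-1|\leqslant\iota+o(1),\tag{22}$$
and $\gamma\Psi_j\geqslant\frac13$. Also $|F_j|\leqslant2/\gamma$, and $S$ has absolute row sums at most $4$. This gives $|e_j|\leqslant10dT/\gamma+o(1)<\frac13$. So the auxiliary neurons only time out. Integrating over the period, we obtain
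$$G_j(T)=G_j(0)-dT\big(G_j(0)-U(0)\big)+o(1),\qquad U(T)=U(0)+o(1).$$
Thus $|G_j(T)/U(T)-1|\leqslant(1-dT)\iota+o(1)\leqslant\iota$.

Each core neuron solves (21) with $\tilde\tau=\gamma\sqrt\delta$ and
$$\tilde b(t)=\frac1N\sum_jw_jG_j(0)\frac{1-{\rm e}^{-d_jt}}{d_j}+o(1).$$
By Step 1, $\sup|\tilde b-b|\leqslant2\varsigma/3+o(1)$. Together with (22), this allows us to apply Proposition 5. The core neuron ends the period in $\mathcal U'$, with age at most $\varsigma$. After division by $\gamma U(T)=1+o(1)$, its state lies in $\mathcal U$. This proves the claim, and all inter-event times are at least $T/7$.

*Step 4: decay.* Using the eigenvector $(0,M\mathbf 1)$, we find
$$\dot U=-\frac1N\,\frac{\sum_j\chi_jF_j}{\sum_j\chi_j}+O(\sigma U)\leqslant-\frac U{4N}$$
for large $N$. Every component of $F$ and $G$ is $O(U)$, so they decay exponentially. Hence $(D,A)$ is a trap. ∎

## V. Conclusion

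For analytic networks with $n\geqslant3$ neurons and gain at most $K$, the event-triggered rule of [5] guarantees almost sure avoidance of strict saddles exactly when $T\leqslant T_*$. In that range the rule is periodic sampling. Beyond it, a hyperbolic saddle of a suitable symmetric Hopfield network attracts any prescribed bounded set, although the energy decreases strictly. In sufficiently large networks, that saddle can be nearly as unstable as the gain permits. We have not determined the critical timeout for two neurons, or for the narrower class of multilinear costs with steep sigmoids studied in [3].

## References

[1] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Nat. Acad. Sci.*, vol. 81, pp. 3088–3092, 1984.

[2] M. Forti and A. Tesi, "Absolute stability of analytic neural networks: An approach based on finite trajectory length," *IEEE Trans. Circuits Syst. I*, vol. 51, pp. 2460–2469, 2004.

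[3] M. Vidyasagar, "Minimum-seeking properties of analog neural networks with multilinear objective functions," *IEEE Trans. Autom. Control*, vol. 40, pp. 1359–1375, 1995.

[4] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, pp. 1680–1685, 2007.

[5] R. Zheng, X. Yi, W. Lu, and T. Chen, "Stability of analytic neural networks with event-triggered synaptic feedbacks," arXiv:1604.00457, 2016.

[6] W. Lu, R. Zheng, X. Yi, and T. Chen, "Global convergence of analytic neural networks with event-triggered synaptic feedbacks," arXiv:1504.08081, 2015.

[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406, 2017.

[8] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782, 2026.

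[9] Z. Chen, Y. Li, and Z. Li, "Randomized coordinate gradient descent almost surely escapes strict saddle points," arXiv:2508.07535, 2025.

[10] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," arXiv:2507.13804, 2025.

[11] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298, 2026.

[12] K. Pyragas, V. Pyragas, I. Z. Kiss, and J. L. Hudson, "Stabilizing and tracking unknown steady states of dynamical systems," *Phys. Rev. Lett.*, vol. 89, 244103, 2002.
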